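# The Worst-Case Redundancy of $k$-Bit Delay Decodable Codes Is $2^{1-k}$ for All Sufficiently Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-bit delay decodable code-tuple encodes a source with finitely many code tables so that each symbol is recovered after at most $k$ further code bits. The worst-case redundancy of optimal code-tuples is known to be $1$ for $k=1$ and $1/2$ for $k=2$. We prove that it is exactly $2^{1-k}$ for all $k\ge k_0$, where $k_0$ is a large absolute constant that we do not compute. For such $k$, every i.i.d. source on any finite alphabet has a $k$-bit delay decodable code-tuple with redundancy less than $2^{1-k}$ and at most $4^{k-1}$ code tables. At least $2^{k-1}$ code tables are necessary for this guarantee, even if symmetric tables are identified.

## I. Introduction

The average codeword length of a Huffman code [5] exceeds the entropy by less than one bit, and this bound is tight. The $k$-bit delay decodable code-tuples of Hashimoto and Iwata [2], [3] can do better because they switch among several code tables and let the decoder look $k$ bits ahead.

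For each source, an optimal code-tuple needs at most $2^{(2^k)}$ code tables [3]. Hashimoto and Iwata [1] lowered this number to roughly $2\cdot 1.346^{(2^k)}$ by identifying symmetric tables, which leads to *reduced code-tuples* (RCTs). These results do not say how much compression $k$ bits of delay guarantee, or how many tables that guarantee requires.

We answer the first question exactly for all sufficiently large $k$. The optimal average codeword length $L_k(\mu)$ of every i.i.d. source $\mu$ satisfies
$$L_k(\mu)<H(\mu)+2^{1-k},$$
and no smaller constant works. For the second question, singly exponentially many tables are necessary and sufficient.

### A. Contributions and Organization

We prove the following.

- For $k\ge k_0$ and every i.i.d. source on a finite alphabet, redundancy below $2^{1-k}$ is attained with at most $4^{k-1}$ code tables (Theorem 1). The threshold $k_0$ depends on neither the alphabet nor the probabilities.
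- For every $k\ge1$, no redundancy bound below $2^{1-k}$ holds for all sources. Moreover, the bound $2^{1-k}$ cannot be guaranteed with fewer than $2^{k-1}$ tables, even by RCTs (Theorem 2 and Corollary 1).

The exact worst-case redundancy remains open for $3\le k<k_0$. Our code-tuples meet the optimal worst-case bound, but need not be optimal for each individual source.

Section II recalls the definitions. Section III states the results and reduces the upper bound to three constructions. Section IV concludes. The longer proofs and a list of notation are in the Appendix.

### B. Related Work

Huffman codes are optimal for $k=1$ [2], and AIFV codes [6] are optimal for $k=2$ [4]. The closest work is that of Hu, Yamamoto, and Honda [7] on AIFV-$m$ codes, which have $m$ tables and delay $m$. They proved that the worst-case redundancy of these codes is at least $1/m$, with equality for $m\le4$. The case $m=5$ is studied in [8]. They also suggested that almost deterministic sources are the worst for AIFV-$m$ codes. We prove the corresponding statement for the class of all code-tuples with large delay.

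Sugiura et al. [9], [10] gave a general description of bounded-delay codes. In [10] they restricted code construction to the $4^{k-1}$ *continuous modes*, which are intervals. We use these modes, so their restriction costs nothing in the worst case when $k\ge k_0$.

For a fixed source, exponential decay of the redundancy is known. Shayevitz et al. [11] prove it with delay measured in source symbols, and survey earlier results on finite-precision arithmetic coding with delay measured in code bits. Our use of nested intervals, and our attention to dyadic points near their ends, come from that literature. The new point here is a sharp bound that is uniform over all sources.

Yamamoto and Iwata [12] obtain redundancy $O(1/n)$ with $n$ states for a given source. Their encoder reads the source backwards, so it does not have bounded delay.

## II. Preliminaries

We follow the notation of [1]. Let $\mathcal C=\{0,1\}$, let $\lambda$ be the empty sequence, and let $\boldsymbol bA=\{\boldsymbol b\boldsymbol a:\boldsymbol a\in A\}$. For $\boldsymbol b\in\mathcal C^*$, let $D(\boldsymbol b)\subseteq[0,1)$ be the half-open *dyadic interval* of numbers whose binary expansion starts with $\boldsymbol b$. For a set $A$, put $D(A)=\bigcup_{\boldsymbol b\in A}D(\boldsymbol b)$. We write $\log$ for the binary logarithm.

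A *source* is a positive probability distribution $\mu$ on a finite alphabet $\mathcal S$ with $|\mathcal S|\ge2$. Its entropy in bits is $H(\mu)$, and $X^n$ denotes $n$ independent symbols drawn from $\mu$. Let $s_1$ be a most probable symbol. For a delay $k\ge1$, put
$$N=2^{k-1},\qquad \epsilon=1-\mu(s_1),\qquad c=\epsilon N .$$
All $O(\cdot)$ and $o(\cdot)$ terms refer to $k\to\infty$ and are uniform over the sources under consideration.

### A. Code-Tuples

**Definition 1** ([2], [3]). A *code-tuple* $F$ consists of a finite index set $[F]$ and mappings $f_i:\mathcal S\to\mathcal C^*$ and $\tau_i:\mathcal S\to[F]$ for $i\in[F]$. At table $i$, the encoder outputs $f_i(s)$ for the symbol $s$ and moves to table $\tau_i(s)$. The number of tables is $|F|$.

Let $\mathcal P^k_{F,i}$ be the set of sequences in $\mathcal C^k$ that are prefixes of some output starting from table $i$. We call $F$ *extendable* if every $\mathcal P^1_{F,i}$ is non-empty. Every $\mathcal P^k_{F,i}$ is then non-empty.

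### B. $k$-Bit Delay Decodable Code-Tuples

**Definition 2.** An extendable code-tuple $F$ is *$k$-bit delay decodable* if, for every $i$, the sets
$$D\bigl(f_i(s)\,\mathcal P^k_{F,\tau_i(s)}\bigr),\qquad s\in\mathcal S,\tag{1}$$
are pairwise disjoint.

This is [1, Definition 4], rewritten by means of [1, Lemma 2]. The sets (1) are contained in $D(\mathcal P^k_{F,i})$.

By an RCT we mean one that is compliant, regular, extendable, and $k$-bit delay decodable in the sense of [1, Section III-B]. We need only the following properties. Its tables are indexed by non-empty sets $A\subseteq\mathcal C^k$. Table $A$ assigns to $s$ a codeword $\tilde f_A(s)$ and a non-empty set $\tilde\tau_A(s)\subseteq\mathcal C^k$. The sets $D(\tilde f_A(s)\tilde\tau_A(s))$ are disjoint subsets of $D(A)$, and the index of the next table has the same cardinality as $\tilde\tau_A(s)$.

### C. Average Codeword Length and Redundancy

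A code-tuple is *regular* if the Markov chain of its tables has a unique stationary distribution $\pi$. Its average codeword length is then
$$L(F)=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|.$$
Let $\mathscr F_k$ be the set of regular, extendable, $k$-bit delay decodable code-tuples.

**Definition 3.** Put $L_k(\mu)=\inf_{F\in\mathscr F_k}L(F)$. The *worst-case redundancy* is
$$R_k=\sup_\mu\bigl(L_k(\mu)-H(\mu)\bigr),$$
where $\mu$ ranges over the sources on all finite alphabets.

## III. Main Results

We first describe the idea. We assign nested intervals to source words, as in arithmetic coding. The delay constraint requires the endpoints of each interval to lie on a grid of $2^k$ cells in the smallest dyadic interval containing it. This causes two losses.

First, a short interval that straddles a coarse dyadic point has few cells and cannot be divided accurately. Unless the source is close to deterministic, we make this loss $o(2^{-k})$ by planning ahead and slightly deforming the partition. For sources close to deterministic, we bound it by a random shift.

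Second, a set of very rare symbols takes a whole cell away from a neighbouring interval. This loss is of order $2^{-k}$, so its constant matters. We show that it can be kept strictly below $2^{1-k}$, and that it approaches this value only as the source becomes deterministic.

### A. The Worst-Case Redundancy and the Number of Code Tables

**Theorem 1.** There is an absolute constant $k_0$ with the following property. For every $k\ge k_0$ and every source $\mu$, there is $F\in\mathscr F_k$ such that
$$|F|\le4^{k-1},\qquad L(F)<H(\mu)+2^{1-k}.$$
If $\epsilon\ge0.9\cdot2^{1-k}$, then $F$ can be chosen with $L(F)<H(\mu)+0.97\cdot2^{1-k}$.

**Theorem 2.** For every $k\ge1$ and every source, a code-tuple in $\mathscr F_k$ or an RCT with $n$ tables has average codeword length at least $1/\min\{n,2^{k-1}\}$.

Theorem 1 is proved in Subsection III-C, and Theorem 2 in Appendix A.

**Corollary 1.**

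1. $R_k=2^{1-k}$ for all $k\ge k_0$.
2. $2^{1-k}\le R_k\le2^{k_0-k}$ for all $k\ge1$.
3. For $k\ge k_0$, the least number of tables that guarantees redundancy at most $R_k$ for all sources lies between $2^{k-1}$ and $4^{k-1}$. The lower bound also holds for RCTs.

*Proof.* For the lower bounds, apply Theorem 2 to binary sources whose entropy tends to $0$. For the upper bounds, use Theorem 1 if $k\ge k_0$ and a Huffman code otherwise. ∎

### B. Interval Schemes

All intervals below are non-empty half-open subintervals of $[0,1)$, and $|I|$ is the length of $I$. For a dyadic rational $z\in(0,1)$, let $r(z)$ be the length of the dyadic interval with midpoint $z$.

**Definition 4.** Let $r(I)$ be the length of the smallest dyadic interval containing $I$. The midpoint of that dyadic interval is the *center* of $I$. It divides $I$ into two *sides*. The *cell length* of $I$ is $r(I)/(2N)$, and the *sparsity* of $I$ is $\sigma(I)=r(I)/|I|$. We call $I$ *admissible* if its endpoints are multiples of its cell length. It then consists of $2N/\sigma(I)$ cells.

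We use three elementary facts.

- **(D1)** A dyadic point $z$ is an odd multiple of $r(z)/2$. Hence, if $G$ is a power of two, every multiple of $G$ other than $z$ is at distance at least $\min\{G,r(z)/2\}$ from $z$. In particular, $|z-z'|\ge\frac12\min\{r(z),r(z')\}$ for $z\ne z'$.
- **(D2)** Every non-central dyadic point $z$ in the interior of $I$ satisfies $r(z)<r(I)$ and $r(z)<2|I|$.
- **(D3)** A subinterval of $I$ is admissible if its endpoints are multiples of the cell length of $I$.

**Definition 5.** An *interval scheme* is a family of admissible intervals $I_{\boldsymbol x}$, $\boldsymbol x\in\mathcal S^*$, with $I_\lambda=[0,1)$. For every $\boldsymbol x$, the intervals $I_{\boldsymbol xs}$, $s\in\mathcal S$, must be disjoint subintervals of $I_{\boldsymbol x}$. All ratios $|I_{\boldsymbol xs}|/|I_{\boldsymbol x}|$ must exceed a fixed positive number. The family may be random, independently of the source. Its *loss rate* is
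$$\rho=\limsup_{n\to\infty}\frac1n\,\mathbb E\ln\frac{\mu(X^n)}{|I_{X^n}|}.$$

A scheme may use memory and randomness. The next lemma, proved in Appendix B, removes both.

**Lemma 1.** If an interval scheme has loss rate $\rho$, then some $F\in\mathscr F_k$ satisfies $|F|\le N^2$ and $L(F)\le H(\mu)+\rho/\ln2$.

**Example 1.** For $k=3$, the intervals $[0,1)$, $[0,\frac78)$, $[0,\frac68)$, $[0,\frac58)$ give the following form of a Golomb code [13]. Each entry is $(f_i(s),\tau_i(s))$.

| $s$ | $i=0$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| a | $(\lambda,1)$ | $(\lambda,2)$ | $(\lambda,3)$ | $(0,0)$ |
| b | $(111,0)$ | $(110,0)$ | $(101,0)$ | $(100,0)$ |

As $\mu(\mathrm b)\to0$, the average codeword length tends to $1/4$, the bound of Theorem 2.

We build schemes in *rounds*. A round starts with an event $B$, which describes what has been read from the source, and an interval $I$. It partitions $B$ into events $B_j$ and gives them disjoint subintervals $I_j$ of $I$. Its *loss* is
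$$\sum_j\Pr(B_j\mid B)\ln\frac{\Pr(B_j\mid B)}{|I_j|/|I|}.$$
A round may read several symbols or only part of one. Let $\mathcal R_n$ be the set of rounds that start before the $n$-th symbol has been read completely. In our schemes, $|\mathcal R_n|$ is bounded for each $n$.

**Lemma 2.**

1. $\mathbb E\ln(\mu(X^n)/|I_{X^n}|)$ is at most the expected total loss of the rounds in $\mathcal R_n$.
2. Let $\Lambda$ be a non-negative function of intervals. Suppose that, given any past, the interval $I'$ with which a round ends satisfies $\mathbb E\Lambda(I')\le\bar\Lambda$. Then the expected sum of $\Lambda$ over the starting intervals of the rounds in $\mathcal R_n$ is at most $\Lambda([0,1))+\bar\Lambda\,\mathbb E|\mathcal R_n|$.

*Proof.* The events reached after the rounds in $\mathcal R_n$ refine the partition by $X^n$. Thus the first claim follows from the log-sum inequality and the chain rule. For the second, charge each starting interval except the first to the preceding round. Whether that round belongs to $\mathcal R_n$ is known when it starts. ∎

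### C. Construction of Interval Schemes

We use three constructions, according to the size of $c=\epsilon N$. They are given in Appendices C–E. In all three lemmas, $k$ is sufficiently large, independently of the source.

**Lemma 3.** If $c\le0.9$, there is an interval scheme with $\rho<(\ln2)/N$.

**Lemma 4.** If $0.9\le c\le N^{1/4}$, there is an interval scheme with $\rho\le(2/3+o(1))/N$.

**Lemma 5.** If $c\ge N^{1/4}$, there is an interval scheme with $\rho\le(2/3+o(1))/N$.

*Proof of Theorem 1.* Lemmas 3–5 cover all sources. Apply Lemma 1 and use $2/(3\ln2)<0.962$. ∎

## IV. Conclusion

For all sufficiently large $k$, a delay of $k$ bits guarantees redundancy below $2^{1-k}$ for every i.i.d. source, and no smaller bound holds. The guarantee needs between $2^{k-1}$ and $4^{k-1}$ code tables, and continuous modes suffice.

The formula $R_k=2^{1-k}$ also holds for $k=1$ and, by [7], for $k=2$. We expect it for every $k$, but our proof requires $2^{k/400}$ to dominate a fixed power of $k$. The gap between the two bounds on the number of tables also remains open.

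## Appendix: The Proofs

### A. Proof of Theorem 2

Put $m_i=|\mathcal P^k_{F,i}|$ for a code-tuple, and $m_A=|A|$ for an RCT. These are integers in $[1,2N]$. Suppose that after $t$ symbols the encoder has output $\ell_t$ bits and is at table $i_t$. Put $v_t=2^{-\ell_t}m_{i_t}$.

There are at least two sets in (1), and they are disjoint non-empty subsets of $D(\mathcal P^k_{F,i})$. Comparing lengths gives $v_{t+1}<v_t$. The same holds for an RCT.

The integers $m_i$ have at most $q=\min\{n,N\}$ different odd parts. Thus $(v_t/2,v_t]$ contains at most $q$ numbers of the form $2^em_i$ with $e\in\mathbb Z$. It follows that $v_{t+q}\le v_t/2$, and hence $\ell_t\ge\lfloor t/q\rfloor-k$. Taking expectations, dividing by $t$, and letting $t\to\infty$ proves the claim. ∎

### B. Proof of Lemma 1

Call the $N^2$ intervals $[\frac12-\frac a{2N},\frac12+\frac b{2N})$, $1\le a,b\le N$, the *modes*. Every admissible interval is, in a unique way, the image of a mode under the increasing affine map from $[0,1)$ onto some $D(\boldsymbol b)$.

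Consider the Markov decision process whose states are the modes. An action at $A$ is a family of disjoint admissible subintervals of $A$, indexed by $\mathcal S$, that satisfies the ratio bound of the given scheme. There are finitely many actions. The subinterval for $s$ determines a codeword $f(s)$ and a next mode $\tau(s)$. The cost of the action is $\sum_s\mu(s)|f(s)|$.

The scheme is a non-anticipating strategy for this process. It outputs $-\log r(I_{X^n})\le-\log|I_{X^n}|$ bits in $n$ steps. Its upper average cost is therefore at most $H(\mu)+\rho/\ln2$.

For every discount factor, a deterministic stationary policy is optimal among all such strategies [14, Chapter 6]. As there are finitely many policies, one of them is optimal along a sequence of discount factors tending to $1$. By Abel summation, its average cost from $[0,1)$ is at most $H(\mu)+\rho/\ln2$. One of its recurrent classes has no larger average cost. This class defines a regular code-tuple $F$ with $|F|\le N^2$.

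As long as nothing is output, the current interval loses at least one cell per symbol. Hence $F$ is extendable. If $\boldsymbol b$ is the $k$-bit prefix of an output from mode $A$, then $D(\boldsymbol b)$ meets $A$, and so lies in $A$. Thus $D(\mathcal P^k_{F,A})\subseteq A$ for every $A$. The sets (1) therefore lie in the disjoint subintervals of the chosen action, and $F\in\mathscr F_k$. ∎

### C. Proof of Lemma 3

We use a Golomb code followed by a Shannon code. Each round reads a word $s_1^is$ with $s\ne s_1$. It starts with a dyadic interval, which we rescale to $[0,1)$.

For $i=qN+j$ with $0\le j<N$, give $s_1^i$ the admissible interval $[0,2^{-q}(1-\frac j{2N}))$. The difference between the intervals of $s_1^i$ and $s_1^{i+1}$ is a dyadic interval of length $2^{-q}/(2N)$. Inside it, give each $s\neq s_1$ a dyadic interval according to a Shannon code for the probabilities $\mu(s)/\epsilon$. This last step loses at most one bit.

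We have $\mathbb E[1+q]=1/(1-(1-\epsilon)^N)\le1/(1-e^{-c})$. The entropy of the run length $i$ is at least $\log(1/\epsilon)+(1-\epsilon)\log e$. Hence the loss of a round, in bits, is at most
$$
\log c+\frac1{1-e^{-c}}+1-(1-\epsilon)\log e
\overset{(\mathrm A)}{\le}\frac1c+\log c+\frac32+\frac c{12}-(1-\epsilon)\log e
\overset{(\mathrm B)}{<}\frac1c-0.01 .
$$
Here (A) uses $\coth x\le1/x+x/3$, and (B) uses $c\le0.9$ and $\epsilon=o(1)$. Since $\mathbb E|\mathcal R_n|=1+\epsilon(n-1)$, Lemma 2 gives $\rho/\ln2\le1/N-0.01\epsilon$. ∎

### D. Proof of Lemma 4

Let $M$ be a power of two with $N^{0.6}\le M<2N^{0.6}$. Note that $N^{-0.35}=o(1/c)$.

#### 1) A rounding estimate

Let $j(y)$ be the positive integer nearest to $y$, with ties rounded down. Put $\psi(t)=1-t+t\ln t$ and
$$
\chi(y)=\begin{cases}(1-y)^2,&0<y\le2/3,\\ 1/9,&2/3<y\le3/2,\\ 1/(5y^2),&y>3/2.\end{cases}
$$
We have $\psi(t)\le(1-t)^2/(1+t)$ for $t\le1$, $\psi(t)\le(t-1)^2/2$ for $t\ge1$, and $\psi(3/2)<1/9$. With $j=j(y)$, these bounds give
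$$\psi(y/j)\le\chi(y)\quad(y>0),\qquad j\,\psi(y/j)\le1/9\quad(y\ge0.9).\tag{2}$$
The function $\chi$ is non-increasing. Hence so is $g(v)=\int_{v/2}^v\chi(y)\,dy/y$, and $g\le\ln2$. Moreover,
$$\int_0^\infty g=\int_0^\infty\chi=\frac{26}{81}+\frac5{54}+\frac2{15}<0.55.\tag{3}$$

#### 2) The scheme

Each round reads a word $s_1^is$ with $s\ne s_1$, and consists of *phases*. A phase starts with an admissible interval whose sides have $a\ge b$ cells. During the phase, lengths are measured in these cells.

We cut the shorter side into *rows*, starting at its outer end. Each occurrence of $s_1$ removes the next row from the current interval. Any other symbol is coded inside the next row and ends the round. When the rows are used up, a new phase starts with the longer side as its interval. Thus $a=N$ from the second phase on, and $a=b=N$ from the third phase on.

If $b\le2M$, there is a single row. Otherwise put
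$$m_0=a+b,\qquad j_i=j(\epsilon m_i),\qquad m_{i+1}=m_i-j_i,$$
and stop at the first $n$ with $m_n\le a+2M$. Since $j_i\le2c+1\le M$, we have $m_n>a+M$. Choose $u$ uniformly from $\{1,\dots,M\}$, and use rows of lengths
$$u,\ j_0,\ \dots,\ j_{n-1},\ m_n-a-u .$$
We call the rows of lengths $j_0,\dots,j_{n-1}$ *ordinary*. Their lengths are fixed, and their left endpoints are uniform modulo $M$.

A phase with $a=b=N$ has at least $1/(4\epsilon)$ rows. So a round has $O(1)$ phases on average, and it ends in a non-ordinary row with probability $O(\epsilon)$.

Tile each row by intervals $J_s$, $s\ne s_1$, with lengths proportional to $\mu(s)$ and non-increasing from left to right. If $\sigma(J_s)\le\sqrt N$, round its endpoints inwards to multiples of its own cell length. This removes at most a fraction $N^{-1/2}$ of it. Otherwise replace $J_s$ by a dyadic subinterval of length at least $|J_s|/4$. The resulting interval is assigned to $s$. All assigned intervals are admissible by (D3).

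#### 3) The interval at the end of a round

Fix $x>0$ and an ordinary row $[v,v+j)$. We bound the expected total length of its tiles with sparsity at least $x$.

The tiles with $x|J|>2$ fill an initial part $[v,v+y)$. If such a tile has $\sigma(J)\ge x$, then its center is an integer $v+i$ with $1\le i\le\lfloor y\rfloor$ and $r(v+i)\ge x|J|$. For each $i$, this has probability at most $2/(x|J|)+1/M$. These tiles therefore contribute at most $\lfloor y\rfloor(2/x+j/M)$.

Let $J_1,J_2,\dots$ be the remaining tiles of sparsity at least $x$, from left to right. Let $z_1,z_2,\dots$ be their centers, and put $z_0=v+\lfloor y\rfloor$. Their lengths are non-increasing and at most $2/x$, so (D1) gives $z_i-z_{i-1}\ge x|J_i|/2$. Their total length is thus at most $2(j-\lfloor y\rfloor)/x$.

It follows that the tile in which the round ends has sparsity at least $x$ with probability at most $2/x+O(c/M)=2/x+O(N^{-0.35})$. Shrinking the tiles therefore adds $O(N^{-0.35})$ to the expected loss. Also, the number $m'$ of cells of the final interval satisfies
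$$\Pr(m'\le t)\le(1+o(1))\,t/N+O(N^{-0.35})\qquad(t>0).\tag{4}$$

#### 4) The loss

Let $\ell_0,\ell_1,\dots$ be the lengths of all rows of a round that starts with $I$. For positive reference lengths $x_i$ with $x_0=|I|$, telescoping shows that the loss before shrinking is $\sum_i(1-\epsilon)^id_i$, where
$$d_i=\epsilon\ln\frac{\epsilon x_i}{\ell_i}+(1-\epsilon)\ln\frac{(1-\epsilon)x_i}{x_{i+1}} .$$
Within a phase we use the reference lengths $m_0,m_0,m_1,\dots,m_n,a$, which ignore the shift $u$. In a phase with a single row we use $a+b,a$.

The non-ordinary rows of a phase contribute at most
$$2\epsilon\ln(2c)+\ln\bigl(1+\min\{b,2M\}/a\bigr)=O(\min\{1,M/a\}).$$
For an ordinary row, $j_i/m_i\le1/2$ and $|j_i-\epsilon m_i|\le1$. Applying $\ln t\le t-1$ to the second summand, we bound its term by
$$\frac{j_i}{m_i}\,\psi\Bigl(\frac{\epsilon m_i}{j_i}\Bigr)+\frac2{m_i^2}.\tag{5}$$
The second terms of (5) sum to at most $2/a$ in each phase.

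Suppose that $I$ has $m$ cells. By (2), the first terms of (5) sum to at most $\int_a^m\chi(\epsilon t)\,dt/t\le g(\epsilon m)$ in the first phase. In later phases $\epsilon m_i\ge c\ge0.9$, so each first term is at most $1/(9N)$. Since $\sum_i(1-\epsilon)^i=1/\epsilon$, the expected loss of the round is at most
$$\Lambda(I)=g(\epsilon m)+\frac1{9c}+O(\min\{1,M/m\})+O(N^{-0.35}).$$

Integrating (4) and using (3), we obtain
$$\mathbb E\,g(\epsilon m')\le\frac{0.55+o(1)}c,\qquad \mathbb E\min\{1,M/m'\}=O(kM/N+N^{-0.35})=o(1/c).$$
Since $\mathbb E|\mathcal R_n|=1+\epsilon(n-1)$, Lemma 2 gives $\rho\le(0.55+1/9+o(1))/N$. This proves the lemma because $0.55+1/9<2/3$. ∎

### E. Proof of Lemma 5

Put
$$K=c^{1/100},\qquad\eta=\frac{K^3}c,\qquad\omega=\frac{K^8}c,\qquad\theta=\frac{K^{18}}c,\qquad\Delta=\frac K\epsilon .$$
Since $K\ge N^{1/400}$, it dominates every fixed power of $k$.

An admissible interval $I$ is *good* if the following two conditions hold.

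- Its center is at distance at least $\eta\,r(I)$ from both endpoints.
- Every other interior dyadic point $z$ is at distance at least $\omega\,r(z)$ from both endpoints.

Dyadic intervals are good. Each side of a good interval has at least $2\eta N=2K^2\Delta$ cells.

We first give a rough construction, which will be used only for very rare symbols.

**Lemma 6.** Let $U$ be an interval and $\nu$ a positive distribution on a finite set. There are disjoint good subintervals $J'_s$ of $U$ such that
$$\sum_s\nu(s)\ln\frac{\nu(s)|U|}{|J_s'|}=O\bigl(\omega(\sigma(U)+k)\bigr),\qquad\sum_s\nu(s)\sigma(J'_s)=O(\sigma(U)+k).$$

*Proof.* Tile $U$ by intervals $J_s$ of lengths $\nu(s)|U|$ so that the closure of a longest tile $J_*$ contains the center $z_0$ of $U$. This is achieved by putting other tiles on the left as long as they fit to the left of $z_0$. On each side of $J_*$, order the tiles by non-increasing length away from $J_*$.

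Consider the tiles of sparsity at least $x$ on one side of $J_*$, in this order. By (D1), the center of each such tile $J$ is at distance at least $x|J|/2$ from the preceding center, or from $z_0$ for the first one. Hence the tiles of sparsity at least $x$ other than $J_*$ have total probability at most $2/x$. The tile $J_*$ contributes at most $\sigma(U)$ to the mean sparsity. Thus
$$\sum_s\nu(s)\min\{\sigma(J_s),1/\omega\}=O(\sigma(U)+k).$$

If $\sigma(J_s)\le1/(8\omega)$, round its endpoints inwards to multiples of the power of two in $[\omega r(J_s),2\omega r(J_s))$. This removes at most a fraction $4\omega\sigma(J_s)\le1/2$, and the result is good by (D1) and (D3). Otherwise take a dyadic subinterval of length at least $|J_s|/4$. Both estimates follow. ∎

#### 1) The tree used to read a symbol

Group the symbols of probability less than $N^{-8}$ into *bags* of probability between $1/N$ and $2/N$, leaving over a set of probability less than $1/N$. The bags and the symbols of probability at least $N^{-8}$ are the *items*.

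Build a Huffman tree on the items, and let $w(v)$ be the weight of a node $v$. An internal node is *lopsided* if its heavy child weighs more than twice its light child, and *balanced* otherwise. Huffman's algorithm always merges two lightest nodes, which gives the following facts.

- **(H1)** The sibling of an internal node weighs at least as much as either child of that node. Hence an internal node has at most $2/3$ of the weight of its parent, and the heavy child of a lopsided node is a leaf (cf. [7, Lemma 2]).
- **(H2)** If $v$ is lopsided, every item outside its light child weighs at least as much as its heavy child. In particular, two siblings are not both lopsided.

To see (H2), note that every node created before $v$ weighs at most twice the light child. When $v$ is created, every available node other than the light child weighs at least as much as the heavy child. All these nodes are therefore items.

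As long as some lopsided node has a light child of weight less than $\theta\epsilon$, delete the items of that child and rebuild the tree. By (H2), each deleted set weighs more than twice the previous one. So the set $Z$ of deleted and left-over symbols satisfies
$$\mu(Z)\le2\theta\epsilon+1/N\le3\theta\epsilon .$$

The final tree has at least two leaves and height $O(k)$. Below, "the root" always means the root of this tree. By (H1) and the deletion rule, it has the following properties.

- **(T1)** If $\epsilon<1/2$, then $s_1$ is a child of the root. If the root is lopsided, which is the case for $\epsilon<1/4$, then its heavy child is $s_1$. Both children of the root weigh at least $\epsilon/4$.
- **(T2)** Every other internal node $v$ has $w(v)\le\min\{2/3,2\epsilon\}$. Hence each of its children weighs at least $\theta w(v)/2$.

If some internal node other than the root has two children of weight at least $\epsilon/k$, let $V$ be such a node. Otherwise let $V$ be the root. In the latter case, each child of the root is a leaf or is lopsided with a light child of weight less than $\epsilon/k$. Hence two leaves of depth at most two have total weight $1-O(1/k)$. Each weighs at least $\epsilon/5>2/N$, so both are symbols.

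We read a symbol by descending the tree. A leaf that is a symbol is identified with a new copy of the root. The symbols of $Z$ are routed to $V$ and are separated in Step 4. Bags are opened in Step 5, which attaches further trees having only balanced internal nodes.

We maintain the following invariant.

- **(I)** Every round starts with a good interval. If it starts at a lopsided node $v$ other than the root, the interval has at least $Nw(v)/2$ cells.

Steps 2–4 describe a round that starts at an internal node with an interval $I$ of $m$ cells. Lengths are measured in these cells.

#### 2) Choosing the pieces

Give the starting node *mass* $m$, and divide mass among children in proportion to their weights. Each side of $I$ has a *room*, initially equal to its length.

We follow a path downwards, possibly through many copies of the root. While both rooms exceed $\Delta$, we set aside one child of the current node on one side, subtract its mass from that room, and move to the other child. The rooms therefore always sum to the mass of the current node. The rules are as follows, where a leaf never counts as a lopsided child.

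- (a) If no child is lopsided, set aside a lightest child on the side with the larger room.
- (b) If a child is lopsided and fits in the larger room, set it aside there.
- (c) If a child is lopsided and does not fit, set aside its sibling on the side with the smaller room.
- (d) At a bag, let $\beta$ be the smaller room. Split the bag into two smaller bags, one of mass in $(\beta-1,\beta]$, and set that one aside on the side of $\beta$.

Rule (d) is possible because a symbol in a bag has mass at most $2N^{-6}$. When we stop, the last node is put on the side with the larger room. The set-aside nodes and the last node are the *pieces*. The nodes that were split are the *path nodes*.

**Lemma 7.**

1. Every piece has mass at least $K/2$. There are $O(k/\epsilon)$ path nodes, and all but $O(k)$ of them are copies of a lopsided root.
2. The mass put on a side differs from its length by at most $\Delta$. Every path node has descendant pieces on both sides.
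3. If the last path node is a copy of a lopsided root, then the last piece has mass less than $4\Delta$.
4. On each side, the first piece has at least $\theta/2$ times the mass of every other piece, except possibly a last piece of mass less than $4\Delta$.

*Proof.* (1) A path node has mass greater than $2\Delta$. This gives the mass bound for the children of a balanced node and, by (T1), of the root. In rule (d), both parts have mass at least $\Delta-1$.

A lopsided path node other than the root is either the starting node or is entered by rule (c). In the first case, (I) shows that its light child has mass at least $N\theta\epsilon/2=K^{18}/2$. In the second case, let its children have masses $h>t$ and let its sibling have mass $h'$. Then $h'\ge h$ by (H1). After rule (c), the smaller room is at most $(h+t+h')/2-h'\le t/2$. Since we did not stop, $t>2\Delta$.

The mass is multiplied by at most $2/3$ at a balanced node, and by at most $1-\epsilon/4$ at the root. Rule (c) is used only at balanced nodes, and rule (d) ends the path. This gives the counts.

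(2) Both claims follow from the stopping rule.

(3) At a lopsided root we set aside less than a third of the mass, on the side with the larger room $\alpha$. That room stays above $\alpha/3$. If we then stop, we have $\alpha<3\Delta$, and the remaining rooms sum to less than $4\Delta$.

(4) If the first piece is the last piece or arises from rule (d), it is alone on its side. Otherwise let $v$ be its parent. All later pieces descend from $v$. If $v$ is not a lopsided root, the first piece has at least a fraction $\theta/2$ of its mass, by balance or by (T2). If $v$ is a lopsided root, then so are all later path nodes. The set-aside masses then decrease, and (3) covers the last piece. ∎

#### 3) Placing the pieces

Consider one side, of length $a$, and use the distance from the center of $I$ as the coordinate. Tile it by its pieces, in order from the outer end $a$ towards $0$, with lengths proportional to their masses. Call the boundaries between pieces *cuts*. For a dyadic point $z\in(0,a)$, put
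$$\ell_z=\min\{r(z)/2,\ a-z\},\qquad t_z=\sqrt{\ell_z\,r(z)/(Kc)} .$$
Since $I$ is good, $\ell_z\ge\omega r(z)$. Hence $t_z/\ell_z\le K^{-4}$.

Process the integers $z\in(0,a)$ in non-increasing order of $r(z)$. If some current cut is at distance less than $t_z$ from $z$, choose one and move it to $z$. To do so, apply to all cuts the increasing bijection that is the identity outside $(z-\ell_z,z+\ell_z)$ and is affine on each of the two parts into which the chosen cut divides this interval. Finally, round all cuts to nearest integers.

We identify each piece $J$ with its resulting interval and write $m_J$ for its mass.

**Lemma 8.**

1. $|J|=(1+o(1))m_J$ for every piece, and $\sum_J(|J|-m_J)^2/m_J=O(k^2/(K\epsilon))$.
2. Every dyadic point $z$ in the interior of a piece is at distance at least $t_z/4$ from both of its endpoints.
3. Every piece $J$ is good, and its center is at distance at least $2\eta\,r(J)$ from both endpoints.

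*Proof.* (1) The map at $z$ has slopes $1+O(t_z/\ell_z)$. Maps with the same value of $r(z)$ have disjoint supports, and there are at most $k$ such values. Hence every composition of consecutive maps has slopes $1+O(kK^{-4})$.

The integers $z\in(0,a)$ satisfy
$$\sum_zr(z)\le2ka.\tag{6}$$
Let $\Phi$ be the composition of all the maps. By the Cauchy–Schwarz inequality,
$$\int_0^a(\Phi'-1)^2=O\Bigl(k\sum_z\frac{t_z^2}{\ell_z}\Bigr)=O\Bigl(\frac{k^2a}{Kc}\Bigr).$$
By the same inequality, this bounds the contribution of $\Phi$ to the sum in (1), up to a constant factor.

The initial scaling has factor $1+O(\Delta/a)$ and contributes $O(\Delta^2/a)$. The final rounding changes each length by at most $1$, so it contributes $O(k/(K\epsilon))$ by Lemma 7(1). Since $2K^2\Delta\le a\le N$ and $m_J\ge K/2$, both claims follow.

(2) Let $z$ be an integer. After it is processed, either it is a cut or all cuts are at distance at least $t_z$. By (D1), all later maps fix $z$. So if $z$ ends up in the interior of a piece, its distance from every rounded cut is at least $\max\{1,t_z/2-1/2\}\ge t_z/4$. Its distances from $0$ and $a$ are at least $\ell_z\ge t_z$.

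If $z$ is not an integer, its distance from every integer is at least $r(z)/2\ge t_z$.

(3) The pieces are admissible by (D3). For the center $z$ of $J$, we have $t_z/4\ge K^{3.5}r(z)/(4c)\ge2\eta\,r(z)$.

Let $z$ be a non-central interior dyadic point of $J$. If $\ell_z\ge\theta r(z)/6$, then $t_z/4\ge K^{8.5}r(z)/(10c)\ge\omega r(z)$, as required.

Otherwise $z>a/2$, and $a-z<\theta r(z)/6<\theta|J|/3$ by (D2). A last piece of mass less than $4\Delta$ does not reach $a/2$. So Lemma 7(4) and part (1) imply that $J$ is the outermost piece. Its outer endpoint is then at distance $a-z\ge\omega r(z)$ from $z$. Its center is at distance at least $r(z)/2>a-z$ from $z$, and therefore lies between $z$ and the inner endpoint. Thus the inner endpoint is also far enough from $z$. ∎

Give each path node $v$ the union $I_v$ of its descendant pieces. By Lemma 7(2) and (D3), this is an admissible interval with the same center as $I$. No piece contains that center in its interior. So, by (D2), a piece $J$ that is a child of $v$ satisfies
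$$r(J)<r(I_v),\qquad r(J)<2|I_v|.\tag{7}$$

#### 4) Inserting the symbols of $Z$

Skip this step if $Z=\emptyset$. At each path node $v$ that is a copy of $V$, route the symbols of $Z$ to the set-aside child. Let $Y=Y_v$ be the piece of this child. Given that $Y$ is reached, the symbol lies in $Z$ with a probability $\zeta\le3k\theta$.

Let $G$ be the largest power of two not exceeding $\max\{r(Y)/(2N),\,|Y|/(Kc)\}$. Cut $Y$ at the first multiple of $G$ whose distance from the inner endpoint is at least $\zeta|Y|$. The inner part $U$ is given to $Z$ and is divided by Lemma 6. The outer part $Y'$ is kept by the child. We have $|U|\le\zeta|Y|+G$, and hence
$$|U|\le4k\theta|Y|+r(Y)/c,\qquad|U|\le7kK^{19}G.\tag{8}$$

We check that $Y'$ is good. Let $d_z$ be the distance from the inner endpoint of $Y$ to an interior dyadic point $z$. Either $d_z\ge|Y|/2$ or $a-z\ge|Y|/2$. So Lemma 8(2) gives
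$$d_z\ge\min\Bigl\{\frac{|Y|}2,\ \sqrt{\frac{\min\{r(z),|Y|\}\,r(z)}{32Kc}}\Bigr\}.\tag{9}$$

First let $z$ be the center of $Y$. Since $4\eta\,r(Y)\le|Y|\le r(Y)$, (8) and (9) give $|U|=o(d_z)$. Thus $|Y'|=(1-o(1))|Y|$, and $Y'$ has the same center as $Y$, at distance at least $\eta\,r(Y)$ from both endpoints.

For any other $z$, (D2) and (9) give
$$d_z\ge\frac{r(z)}{8\sqrt{Kc}}.\tag{10}$$
Suppose that $z$ is in the interior of $Y'$. If $r(z)>G/\omega$, then (8) and (10) give $d_z/|U|\ge K^{22}/(56k)\ge2$. The distance from $z$ to the new cut is then at least $d_z/2\ge\omega r(z)$. If $r(z)\le G/\omega$, this distance is at least $\min\{G,r(z)/2\}\ge\omega r(z)$ by (D1). Since $Y'$ is admissible by (D3), it is good.

Applying (10) to the center of $U$ gives $\sigma(U)\le8\sqrt{Kc}$. Given that $Y$ is reached, the division of $U$ therefore adds $O(\zeta\sqrt{Kc})=o(1)$ to the mean sparsity. The loss of this whole step, given $Y$, is at most
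$$(1-\zeta)\ln\frac{1-\zeta}{1-\zeta-G/|Y|}+O(\zeta\omega\sqrt{Kc})\le(1+o(1))\frac{\sigma(Y)}{2N}+O\Bigl(\frac1{Kc}\Bigr).\tag{11}$$

This completes the round, and all its final intervals are good. By (7) and Lemma 8(1), a lopsided node $x$ that is a piece with parent $v$ receives an interval of at least $(1-o(1))Nw(x)/w(v)$ cells of its own. Thus (I) is preserved.

#### 5) A round that starts at a bag

By Lemma 7(1), even a bag produced by rule (d) has probability at least $N^{-2}$. Its conditional distribution $\nu$ therefore satisfies $\nu(s)\le N^{-6}$. Suppose that the interval has $m$ cells, and give $s$ the size $(1-3N^{-2})m\nu(s)$.

For each integer $e$, pack the symbols with sizes in $(2^{-e-1},2^{-e}]$ greedily into *blocks* of capacity $N^22^{-e}<4N^{-3}$. All blocks but one for each $e$ are filled to a fraction at least $1-N^{-2}$. The total capacity is at most
$$m\,\frac{1-3N^{-2}}{1-N^{-2}}+8N^{-3}\le m .$$
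The capacities are powers of two less than one cell. Placed in decreasing order, they give disjoint dyadic subintervals. The round reads which block contains the symbol, with loss $O(N^{-2})$.

A block has at most $2N^2$ symbols, whose probabilities are within a factor of two. By (H1), its Huffman tree has height $O(k)$ and only balanced internal nodes. We attach this tree and continue. Again (I) is preserved.

All choices can be made to depend only on the node and the mode of the interval. There are finitely many such pairs, so the intervals of the copies of the root form an interval scheme.

#### 6) The loss of a round

Consider a round as in Steps 2–4, and let $P_J$ be the conditional probability of reaching the piece $J$. Masses were computed without $Z$. This changes the probability of an edge from a lopsided root to $s_1$ by a factor $1+O(\theta\epsilon)$. It changes that of any other edge by a factor $1+O(k\theta)$, because $Z$ passes only through nodes of weight at least $\epsilon/k$. By Lemma 7(1),
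$$P_J=(1+O(k^2\theta))\,m_J/m .$$
Hence
$$\sum_JP_J\ln\frac{P_J}{|J|/m}
\overset{(\mathrm A)}{\le}\sum_J\frac{(P_J-|J|/m)^2}{|J|/m}
\overset{(\mathrm B)}{=}O\Bigl(k^4\theta^2+\frac{k^2}{K\epsilon m}\Bigr)
\overset{(\mathrm C)}{=}O\Bigl(\frac{k^2\sigma(I)}{Kc}\Bigr).$$
Here (A) uses $\ln t\le t-1$, (B) uses Lemma 8(1), and (C) uses $\epsilon m=2c/\sigma(I)$.

Let $P_v=(1+o(1))|I_v|/m$ be the probability of reaching a path node $v$. Adding (11), we bound the loss of the round by
$$O\Bigl(\frac{k^2\sigma(I)}{Kc}\Bigr)+\frac{1+o(1)}{2N}\sum_{v}P_v\frac{r(Y_v)}{|I_v|},\tag{12}$$
where $v$ ranges over the path nodes that are copies of $V$. The sum is omitted if $Z=\emptyset$.

The centers of the pieces on a side are distinct integers. By (6), the mean sparsity of the final interval is therefore at most
$$\frac{1+o(1)}m\sum_Jr(J)+o(1)=O(k).\tag{13}$$
The bounds (12) and (13) also hold for the rounds of Step 5.

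#### 7) The loss rate

We first count the rounds. At most $O(k)$ rounds start during one symbol. If $\epsilon<1/4$, rounds that start below the root occur only for symbols other than $s_1$. In this case a round that starts at the root either meets such a symbol or reads at least $1/\epsilon$ copies of $s_1$. Indeed, by Lemma 7(3), the mass must fall from at least $4K^2\Delta$ to less than $4\Delta$, by factors of at least $1-\epsilon$. In all cases,
$$\mathbb E|\mathcal R_n|=O(k\epsilon n+k).$$

By Lemma 2 and (13), the first term of (12) contributes $O(k^4/(KN))=o(1/N)$ to the loss rate. Each visit of the source to a copy $v$ of $V$ occurs at a path node of exactly one round. Charge that visit $r(Y_v)/|I_v|$, and let $\Gamma$ be the upper limit of the expected charge per symbol. Then
$$\rho\le\frac{(1+o(1))\,\Gamma}{2N}+o(1/N).$$
It remains to prove that $\Gamma\le4/3+o(1)$.

Every charge is less than $2$ by (7). If $V$ is not the root, a symbol visits $V$ with probability at most $2/3+\mu(Z)$ by (T2). This proves the claim in that case.

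Suppose that $V$ is the root. By Step 1, two symbols $s,s'$ of depth at most two have total probability $1-O(1/k)$. Put $T=18$, fix a source word $\boldsymbol x$, and let $W$ be the set of words over $\{s,s'\}$ of length less than $T$. By Lemma 8(1) and Step 4,
$$|I_{\boldsymbol{xy}}|=(1+o(1))\,\mu(\boldsymbol y)\,|I_{\boldsymbol x}|\qquad(\boldsymbol y\in W).$$
The expected charge of the next $T$ visits is therefore at most
$$\frac{1+o(1)}{|I_{\boldsymbol x}|}\sum_{\boldsymbol y\in W}r(Y_{\boldsymbol{xy}})+o(1).\tag{14}$$

The centers of the intervals $Y_{\boldsymbol{xy}}$ are distinct. Indeed, two of these intervals are disjoint unless $I_{\boldsymbol{xy}'}\subseteq Y_{\boldsymbol{xy}}$ for one order of the two words, and then $r(Y_{\boldsymbol{xy}'})<r(Y_{\boldsymbol{xy}})$ by (7). There are fewer than $2^T$ centers. They lie in $I_{\boldsymbol x}$ and satisfy $r(z)<2|I_{\boldsymbol x}|$.

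The centers with $r(z)\le2^{-T}|I_{\boldsymbol x}|$ contribute at most $|I_{\boldsymbol x}|$ to the sum in (14). There are at most $T+1$ larger values $r$ of $r(z)$, and these values sum to less than $4|I_{\boldsymbol x}|$. Points with the same value $r$ are at least $r$ apart, so they contribute at most $|I_{\boldsymbol x}|+r$. The sum in (14) is thus at most $(T+6)|I_{\boldsymbol x}|$. Hence
$$\Gamma\le\frac{T+6}T+o(1)=\frac43+o(1).$$
This proves Lemma 5. ∎

### F. List of Notation

| Symbol | Meaning |
|---|---|
| $N,\ \epsilon,\ c$ | $2^{k-1}$, $1-\mu(s_1)$, and $\epsilon N$ (Section II) |
| $\mathscr F_k$ | the regular, extendable, $k$-bit delay decodable code-tuples |
| $L_k(\mu),\ R_k$ | optimal average length and worst-case redundancy (Definition 3) |
| $r(z)$ | length of the dyadic interval with midpoint $z$ |
| $r(I),\ \sigma(I)$ | enclosing dyadic length and sparsity (Definition 4) |
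| $\rho$ | loss rate in nats (Definition 5) |
| $\mathcal R_n$ | rounds started before the $n$-th symbol is read completely |
| $K,\ \eta,\ \omega,\ \theta,\ \Delta$ | parameters of Appendix E |
| $Z,\ V$ | the removed rare symbols and the node at which they are inserted |
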